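# The Price of $k$ Bandit Observations on an Arbitrary Decision Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization over a decision set $D\subset\mathbb R^n$, bandit feedback reveals one number per round and full information reveals $n$. We study the range in between: the learner plays $k$ points of $D$ per round, sees their exact losses, and pays the average. The set $D$ may be any compact set, including a finite one on which no directional derivatives can be measured. Suppose that losses lie in $[-1,1]$, the adversary is oblivious, $2\le k\le n$, and the horizon is $T\ge n^4$. If the full-information regret on $D$ is at most $F\sqrt T$, where $1\le F\le\sqrt n$, we prove that expected regret
$$O^*\Big(\big(F+\min\{F\sqrt{n/k},\;n/k\}\big)\sqrt T\Big)$$
is achievable. Finite decision sets show that this is optimal, up to logarithmic factors, for all such $n$, $k$ and $F$. In particular, about $n/F$ plays bring the price of bandit information down to a polylogarithmic factor, and some sets need nearly that many. The main tool is an uncertainty inequality for bounded bilinear forms. The upper bound uses minimax duality and does not give an efficient algorithm.

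## 1 Introduction

In online linear optimization, a learner repeatedly selects a decision $x_t\in D\subset\mathbb R^n$ and suffers the loss $L_t\cdot x_t$. Dani, Hayes and Kakade [2007] asked how much the regret grows when the learner sees only this number and not the vector $L_t$. They called the ratio the *price of bandit information* and conjectured that it is of order $\sqrt n$. For the worst-case regrets this is correct up to logarithms: these are $\sqrt{nT}$ and $n\sqrt T$ [Bubeck et al., 2012]. For an individual decision set the price can be as large as $n$ [Shamir, 2015].

This paper asks how much feedback it takes to remove the price. The learner makes $k$ decisions against the same loss vector and pays their average loss, as in the multi-point model of Agarwal et al. [2010]. In routing, for example, it sends $k$ packets and sees $k$ end-to-end delays.

Averaging $k$ independent loss estimates suggests that regret should improve by a factor of $\sqrt k$. This is the right answer, up to logarithms, for multi-armed bandits [Seldin et al., 2014] and in Euclidean geometry [Duchi et al., 2015]. For general decision sets it suggests a regret of $n\sqrt{T/k}$, so that about $n$ plays would be needed to reach $\sqrt{nT}$. We show that $\sqrt n$ plays suffice. More generally, we find the worst-case regret at every level of full-information difficulty. There are three regimes, shown in Table 1.

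| | $k=1$ | $k\le n/F^2$ | $n/F^2\le k\le n/F$ | $k\ge n/F$ |
|---|---|---|---|---|
| Lower bound | $n\sqrt T$ | $\mathbf{F\sqrt{nT/k}}$ | $\mathbf{n\sqrt T/k}$ | $F\sqrt T$ |
| Upper bound | $n\sqrt T$ | $\mathbf{F\sqrt{nT/k}}$ | $\mathbf{n\sqrt T/k}$ | $\mathbf{F\sqrt T}$ |

Table 1: The largest minimax expected regret, against an oblivious adversary, among sets with full-information regret $O(F\sqrt T)$. Here $1\le F\le\sqrt n$ and $T\ge n^4$, and logarithmic factors are dropped. The last three columns assume $2\le k\le n$. Bold entries are new. The first column is due to Bubeck et al. [2012] and Shamir [2015].

Two difficulties arise. The first is that $D$ is arbitrary. On a convex body, two nearby plays measure $L_t$ in any direction the learner likes. On a set of paths, matchings or codewords, the learner can measure only differences of existing decisions. The second is that every play is charged, so none can be spent purely on exploration.

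Our learner is a form of Thompson sampling in which the $k$ samples are correlated. They come in pairs that agree on about $m$ nats of information, with $m$ ranging over geometric scales. We show that the pairs can be chosen so that, on their differences, the loss vector is as easy to predict as if it had only $n/m$ coordinates. Some of the plays therefore predict the other loss differences with squared error about $n/(mk)$. Correcting this prediction to an unbiased estimate multiplies the variance by $n/k$. Learning $m$ nats then costs $\sqrt{m\cdot\frac n{mk}\cdot\frac nk\cdot T}=n\sqrt T/k$, at every scale.

The prediction bound rests on Lemma 3.6. Observe a random decision and an independent random loss vector through Gaussian channels whose precision matrices multiply to $\beta I$. The lemma says that the inner product of the two residuals exceeds $\tau$ with probability roughly at most $1/(\beta\tau^4)$, whatever the two distributions are. Its proof adapts the idea behind Pisier's logarithmic bound on the $K$-convexity constant [Pisier, 1989] to polynomial threshold functions.

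Several other ingredients are borrowed. We use the information-theoretic analysis of Russo and Van Roy [2016], carried to adversarial problems by Bubeck et al. [2015] and Lattimore and Szepesvári [2019]. Compressed and chained versions of that analysis appear in Dong and Van Roy [2018] and Gouverneur et al. [2024]. Decomposing a distribution by a Gaussian channel follows El Alaoui and Montanari [2022]. The encoding of a decision by an online learner's mistakes, and the repetition argument in Lemma 3.2, follow Ben-David et al. [2009]. Our loss estimator is that of Dani et al. [2007] with a control variate.

Section 2 defines the game. Section 3 proves the upper bound, and Section 4 proves the lower bounds.

## 2 Preliminaries

Let $D\subset\mathbb R^n$ be compact. A vector $L$ is *admissible* if $|L\cdot x|\le1$ for all $x\in D$. An oblivious adversary fixes admissible vectors $L_1,\dots,L_T$. In round $t$ the learner chooses $x_{t,1},\dots,x_{t,k}\in D$ simultaneously and observes each $L_t\cdot x_{t,j}$. Its regret is
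$$\sum_{t=1}^T\frac1k\sum_{j=1}^kL_t\cdot x_{t,j}-\min_{x\in D}\sum_{t=1}^TL_t\cdot x .$$
Let $R_k(D,T)$ be the minimax expected regret. Let $R_{\rm full}(D,T)$ be the same quantity when one decision is played and $L_t$ is revealed. A full-information learner can simulate $k$ plays and choose one at random, so $R_{\rm full}\le R_k$.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $O^*$ hides powers of $\ln T$. For a positive semidefinite matrix $M$, let $\|w\|_M^2=w^\top Mw$.

Let $P,Q$ be probability laws with $K=\mathrm{KL}(P\|Q)$. For an event $E$ and a function $W$,
$$Q(E)\le 2P(E)+2K,\tag{1}$$
$$|\mathbb E_PW-\mathbb E_QW|\le 2\sqrt{K\,\mathbb E_QW^2}+K\sup|W|,\tag{2}$$
$$|\mathbb E_PW-\mathbb E_QW|\le\sqrt{2K(\mathbb E_PW^2+\mathbb E_QW^2)}.\tag{3}$$
These follow from $\int(\sqrt{dP}-\sqrt{dQ})^2\le K$ and Cauchy–Schwarz. For (2), also use $|a^2-b^2|\le2b|a-b|+(a-b)^2$ for $a,b\ge0$. If $g$ is a standard Gaussian vector independent of $X$, then the mutual information satisfies
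$$I(X;X+g)\le\tfrac12\mathbb E\|X-\mathbb EX\|_2^2.\tag{4}$$

A compact set spanning a space of dimension $d$ has a *barycentric spanner*: $d$ of its elements that represent every element with coefficients in $[-1,1]$ [Awerbuch and Kleinberg, 2004].

## 3 Upper Bounds

Throughout this section, $2\le k\le n$, $T\ge n^4$, $F\ge1$ and $R_{\rm full}(D,T)\le F\sqrt T$. Put
$$\ell=\ln T,\qquad \epsilon=T^{-6}.$$
We may assume that $D$ spans $\mathbb R^n$, since our bound increases with $n$ and its proof uses $k\le n$ only through $k\le T$. Taking a barycentric spanner as the basis, we have $e_1,\dots,e_n\in D$, and all decisions and admissible vectors lie in $[-1,1]^n$.

**Lemma 3.1.** *There is a finite $\tilde D\subset D$ with $\ln|\tilde D|\lesssim n\ell$ and the following property. Suppose that for every finitely supported prior on admissible sequences, some learner playing in $\tilde D$ has expected regret at most $R$ against the best decision $x^*\in\tilde D$. Then $R_k(D,T)\le R+1$.*

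*Proof.* Take a maximal $1/T$-separated subset of $D$ in the norm whose unit ball is $\mathrm{conv}(D\cup-D)$. It has at most $(2T+1)^n$ points, and restricting the comparator to it costs at most $1$. Theorem 1 of Lattimore and Szepesvári [2019] states that, in a partial monitoring game with bounded losses and finitely many actions, the minimax regret equals the supremum of the optimal Bayesian regret over finitely supported priors. Apply it with action set $\tilde D^k$. $\square$

### 3.1 With Full Information

**Lemma 3.2.** *We have $R_{\rm full}(D,T)\le\sqrt{nT}$. For $1\le s\le T$,*
$$R_{\rm full}(D,s)\le\sqrt{24s/T}\;R_{\rm full}(D,T).$$

*Proof.* If decisions have Euclidean norm at most $X$ and loss vectors have norm at most $G$, gradient descent on $\mathrm{conv}D$ has regret at most $XG\sqrt T$ [Zinkevich, 2003]. Its points can be played in expectation. By John's theorem there are coordinates with $X=\sqrt n$ and $G=1$.

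The symmetrization theorem of Rakhlin et al. [2015] gives
$$R_{\rm full}(D,s)\le2\sup\ \mathbb E\max_{x\in D}\sum_{j=1}^s\sigma_j\,a_j\cdot x.$$
Here the $\sigma_j$ are independent uniform signs, and the supremum is over admissible $a_j=a_j(\sigma_1,\dots,\sigma_{j-1})$.

Fix such $a_j$. Let $B\ge T/(3s)$ be the largest odd integer not exceeding $T/s$. In the $j$th block of $B$ rounds, use the losses $-\xi_ta_j$ with independent uniform signs $\xi_t$, and let $\sigma_j$ be their majority. Use zero losses after $s$ blocks. Every learner has expected loss zero. Given all the $\sigma_j$, the sum of the signs in block $j$ has mean $\lambda\sigma_j$, where $\lambda=\mathbb E|\xi_1+\dots+\xi_B|\ge\sqrt{B/2}$. Jensen's inequality now gives $R_{\rm full}(D,T)\ge\frac12\sqrt{B/2}\,R_{\rm full}(D,s)$. $\square$

Replacing a learner's play by its mean, we obtain for each $s\le T$ a deterministic rule $\mathcal A_s$ with values in $\mathrm{conv}D$. Its regret is at most $5F\sqrt s$ on every admissible sequence of length $s$.

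### 3.2 With $k$ Plays

Fix a prior as in Lemma 3.1. The learner keeps growing lists of *questions* about $x^*$. It never sees the answers. The questions only determine how its plays are correlated.

There is one list for each level $i=0,\dots,J$, where
$$J=\lceil\log_2(nT)\rceil,\qquad m_i=n2^{i-J},\qquad\gamma_i=5F/\sqrt{m_i}.$$
Questions are of two kinds.

* A *Gaussian question* is a vector $a$. The answer of a decision $x$ is $a\cdot x$ plus an independent standard Gaussian.
* A *sign question* at level $i$ is an admissible vector $a$. Go through the earlier sign questions $a'$ of this level in order. Whenever the answer $\sigma$ of $x$ was nonzero, feed the loss $\sigma a'$ to $\mathcal A_{\lceil m_i\rceil}$. Let $w_i(x)$ be the rule's next point. The answer of $x$ is the sign of $a\cdot(w_i(x)-x)$ if this number exceeds $\gamma_i$ in absolute value, and is $0$ otherwise.

Every decision gives fewer than $m_i$ nonzero answers at level $i$. Indeed, $s=\lceil m_i\rceil$ such answers would give $\mathcal A_s$ regret greater than $s\gamma_i\ge5F\sqrt s$. In particular, $w_i(x)$ is always defined.

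Let $p$ be the current posterior law of $x^*$. A *level-$i$ pair* $(x,x')$ is generated by drawing $x\sim p$, generating its answers at levels $0,\dots,i$, and drawing $x'$ from the conditional law of $x$ given these answers. Write $v=x-x'$, and set
$$N_i=\mathbb E\,vv^\top+\epsilon I,\qquad \Lambda_i=\sum_aaa^\top,$$
where the sum is over the Gaussian questions of level $i$. The learner enforces two conditions at every level:

* **(A)** $\Lambda_i^{-1}\preceq(n/m_i)N_i$.
* **(B)** Every admissible vector, if asked as the next sign question, would get a nonzero answer from $x\sim p$ with probability at most $\epsilon^2$.

At a given level, we sort differences into classes
$$A_0=\{v:\|v\|^2_{N_i^{-1}}\le n\},\qquad A_c=\{v:2^{c-1}n<\|v\|^2_{N_i^{-1}}\le2^cn\}\quad(c\ge1),$$
and put $\pi_c=\mathbb P(v\in A_c)$. Since $\|v\|^2_{N_i^{-1}}\le4n/\epsilon$, only $O(\ell)$ classes occur. Finally, let $b=\lfloor k/6\rfloor$ and $b'=\lfloor k/2\rfloor-2b\ge k/9$.

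---

**Algorithm 3.1** PAIREDTHOMPSON

Start every list with the Gaussian questions $\sqrt\epsilon\,e_1,\dots,\sqrt\epsilon\,e_n$. In each round:

1. Compute the posterior $p$.
2. Repeat until (A) and (B) hold at all levels. If (A) fails at level $i$, append a Gaussian question $a$ with $\|a\|_{\Lambda_i^{-1}}=1$ and $\|a\|_{N_i}^2<m_i/n$. If (B) fails, append a sign question that violates it.
3. Draw a level $i$ uniformly, and then a class $c$ with probability $\pi_c$.
4. Play $b$ independent level-$i$ pairs, and $b+b'$ further independent pairs conditioned on $v\in A_c$. If $k$ is odd, add one draw from $p$.

---

Given the past, each individual play has law $p$ and is independent of the loss sequence.

Let $Z_i$ denote the answers of $x^*$ to the current questions of levels $0,\dots,i$, and let $Z_{J+1}=(Z_J,x^*)$. Let $Y_t$ record the level, class, plays and observed losses of round $t$. We write $I_t$ for mutual information given the history before round $t$, with the lists as they stand after step 2.

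**Lemma 3.3.** *Step 2 terminates. With $m_{J+1}=2n$, for all $0\le i\le J+1$,*
$$\mathbb E\sum_{t=1}^TI_t(Z_i;Y_t)\lesssim m_i\ell,\qquad\max_t\ \mathbb E\,I_t(x^*;Z_i)\lesssim m_i\ell .$$

*Proof.* A Gaussian question appended at level $j$ doubles $\det\Lambda_j$ and has $\|a\|_2^2\le1/\epsilon$. After $M$ such questions, comparing determinant and trace gives $2^{M/n}\le1+M/(n\epsilon^2)$. Thus $M\lesssim n\ell$ over the whole game. Within a round, each appended sign question raises the expected number of nonzero answers by more than $\epsilon^2$, and this number is below $m_j$. So step 2 terminates.

Fix $i\le J$ and follow $\Phi=I(x^*;Z_i)$, computed under the current posterior. Given $x^*$, the answers are independent of $Y_t$. Hence observing $Y_t$ lowers $\Phi$ by $I_t(Z_i;Y_t)$ in expectation. It suffices to bound the expected total increase of $\Phi$, starting from empty lists.

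By (4), a Gaussian question appended at level $j\le i$ raises $\Phi$ by at most
$$\tfrac12\mathbb E\,\mathrm{Var}(a\cdot x^*\mid Z_i)\le\tfrac12\mathbb E\,\mathrm{Var}(a\cdot x^*\mid Z_j)\le\tfrac14\|a\|^2_{N_j}\le m_j/n.$$
Each initial question raises it by at most $\epsilon\le m_j/n$. So the Gaussian questions of level $j$ contribute $O(m_j\ell)$.

Suppose a sign question has a nonzero answer with posterior probability $\pi>\epsilon^2$. It raises $\Phi$ by at most the entropy of its answer, which is at most $\pi\ln(2e/\pi)\lesssim\pi\ell$. The expected sum of these probabilities at level $j$ equals the expected number of nonzero answers of $x^*$, which is below $m_j$. Summing over $j\le i$ proves the claim.

For $i=J+1$, both quantities are at most $\ln|\tilde D|$. $\square$

Our main result is the following.

**Theorem 3.4.** *Let $D\subset\mathbb R^n$ be compact, $2\le k\le n$ and $T\ge n^4$. If $F\ge1$ and $R_{\rm full}(D,T)\le F\sqrt T$, then*
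$$R_k(D,T)\lesssim\Big(F+\min\Big\{F\sqrt{\frac nk},\ \frac nk\Big\}\Big)\sqrt T\,\ln^6T.$$

**Corollary 3.5.** *For $2\le k\le n$ and $T\ge n^4$, every compact $D\subset\mathbb R^n$ has $R_k(D,T)=O^*((\sqrt n+n/k)\sqrt T)$. If $D$ spans $\mathbb R^n$, then*
$$\frac{R_k(D,T)}{R_{\rm full}(D,T)}\lesssim\Big(1+\min\Big\{\sqrt{\frac nk},\ \frac{n\sqrt T}{k\,R_{\rm full}(D,T)}\Big\}\Big)\ln^6T.$$

*Proof.* For the first claim take $F=\sqrt n$. For the second, $e_1,e_2\in D$, so the random loss $\pm e_1$ gives $R_{\rm full}(D,1)\ge1/2$. By Lemma 3.2, the choice $F=10R_{\rm full}(D,T)/\sqrt T$ is at least $1$. $\square$

### 3.3 An Uncertainty Inequality

Let $x$ be a finitely supported random vector and let $\Lambda\succ0$. We call $(x,x')$ a *$\Lambda$-pair* if $x'$ is drawn from the conditional law of $x$ given $(U,\Lambda^{1/2}x+g)$. Here $U$ is arbitrary side information, and $g$ is a standard Gaussian vector independent of $(x,U)$. Given this observation, $x$ and $x'$ are exchangeable.

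A level-$i$ pair is a $\Lambda_i$-pair. Indeed, the Gaussian answers of level $i$ have a sufficient statistic of the form $\Lambda_i^{1/2}x+g$, and the other answers form $U$.

We use two facts about polynomials; see DeVore and Lorentz [1993] for the underlying theorems.

* By the Bernstein–Szegő inequality, a real polynomial $P$ of degree at most $s$ with $|P|\le1$ on $[-1,1]$ satisfies $P'(0)^2\le s^2(1-P(0)^2)$. Consequently, if $0\le P\le2$ on $[-1,1]$, then
$$|P'(0)|\le s\sqrt{2P(0)}.\tag{5}$$
* For $0<\tau\le4$ there is a polynomial $q:[-4,4]\to[0,1]$ of degree $r\lesssim\ell/\tau$ with $q\le\epsilon$ on $[-4,\tau/2]$ and $q\ge1/2$ on $[\tau,4]$. Indeed, Jackson's theorem gives degree $O(1/\tau)$ with the bounds $1/3$ and $2/3$. Compose with $y\mapsto\mathbb P(\mathrm{Bin}(j,y)>j/2)$ for a suitable $j\lesssim\ell$.

**Lemma 3.6.** *Let $(x,x')$ be a $\Lambda$-pair of decisions. Let $(L,L')$ be an independent $\beta\Lambda^{-1}$-pair of admissible vectors, where $\beta>0$. Put $v=x-x'$ and $u=L-L'$. If $A=-A$ and $\mathbb P(v\in A)\ge\epsilon$, then for $0<\tau\le4$,*
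$$\mathbb P\big(|u\cdot v|>\tau\ \big|\ v\in A\big)\lesssim\frac{\ell^4}{\beta\tau^4}+\frac\epsilon\tau .$$

*Proof.* Let $f=u\cdot v\in[-4,4]$, and let $g,g'$ be the Gaussian noises of the two pairs. For $|\rho|\le1$, write $\mathbb E_\rho$ for expectation when $g,g'$ are jointly Gaussian with cross-covariance $\rho I$ and everything else is generated as before. The law of each pair separately does not depend on $\rho$. With $q$ as above, define
$$G(\rho)=\mathbb E_\rho[q(f)\mid v\in A]\in[0,1].$$

*Step 1: $G$ changes slowly at zero.* Consider the finite matrix with entries $q(u\cdot v)$ and rows indexed by $v$. Each row is a polynomial of degree at most $r$ in $u$, so the rank is at most $M=(n+1)^r$. A barycentric spanner of the rows gives
$$q(u\cdot v)=\sum_{j\le M}\alpha_j(v)\,q(u\cdot v_j),\qquad|\alpha_j|\le1.$$
Let $\varphi_j(g)=\mathbb E[\alpha_j(v)1_A(v)\mid g]$ and $\psi_j(g')=\mathbb E[q(u\cdot v_j)\mid g']$. Both are bounded by $1$, and
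$$G(\rho)=\mathbb P(v\in A)^{-1}\sum_j\mathbb E_\rho[\varphi_j(g)\psi_j(g')].$$
Expanding in Hermite polynomials and using Cauchy–Schwarz, we get $G(\rho)=\sum_{d\ge0}c_d\rho^d$ with
$$\sum_d|c_d|\le M/\epsilon,\qquad c_0=\mathbb E_0[q(f)\mid v\in A],\qquad c_1=\mathbb E_0[q(f)\,g\cdot g'\mid v\in A].$$
Truncate the series at degree $s=\lceil\log_2(M/\epsilon^2)\rceil\lesssim\ell^2/\tau$. The truncation $G_s$ is within $\epsilon$ of $G$ on $[-1/2,1/2]$. Applying (5) to $P(y)=G_s(y/2)+\epsilon$ gives
$$|c_1|\le3s\sqrt{c_0+\epsilon}.\tag{6}$$
The same argument applies to $q(-f)$. It has the same $c_0$, because $u$ is symmetric and independent of $v$ when $\rho=0$.

*Step 2: the derivative detects the tail of $f$.* From now on $\rho=0$. Write
$$g=\bar g-\tfrac12\Lambda^{1/2}v,\qquad\bar g=(\Lambda^{1/2}x+g)-\tfrac12\Lambda^{1/2}(x+x').$$
Swapping $x$ and $x'$ while keeping the observation fixed preserves the joint law, the vector $\bar g$, and the event $v\in A$. Likewise $g'=\bar g'-\frac12\sqrt\beta\Lambda^{-1/2}u$, where $\bar g'$ is preserved by swapping $L$ and $L'$.

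The quantity $q(f)-q(-f)$ changes sign under either swap. When we multiply it by $g\cdot g'$, the terms containing $\bar g$ or $\bar g'$ therefore have mean zero. Hence
$$\mathbb E[(q(f)-q(-f))\,g\cdot g'\mid v\in A]=\frac{\sqrt\beta}2\,\mathbb E[fq(f)\mid v\in A].$$
On $[-4,4]$ we have $fq(f)\ge\frac\tau2q(f)-6\epsilon$. Together with (6), this gives
$$\sqrt\beta\,(\tau c_0/2-6\epsilon)\le12s\sqrt{c_0+\epsilon}.$$
So either $c_0\le24\epsilon/\tau$ or $c_0\lesssim s^2/(\beta\tau^2)$. Finally, $\mathbb P(|f|>\tau\mid v\in A)\le4c_0$. $\square$

The next lemma shows that under condition (A), the effective dimension for prediction is $n/m$.

**Lemma 3.7.** *Let $v$ be the difference of a $\Lambda$-pair of decisions, and let $N=\mathbb Evv^\top+\epsilon I$. Suppose that $\Lambda^{-1}\preceq(n/m)N$, where $0<m\le n$. Let $A=-A$ have probability at least $\epsilon$, and put $\Sigma=\mathbb E[vv^\top\mid v\in A]$.*

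*Let $L$ be a finitely supported random admissible vector, and let $1\le b\le T$. Independently of $L$ and of each other, draw $b$ copies of $v$ and $b$ copies conditioned on $A$. Let $\tilde L$ be the conditional mean of $L$ given these vectors and their inner products with $L$. Then*
$$\mathbb E\|L-\tilde L\|_\Sigma^2\lesssim\ell^7\,\frac n{mb}.$$

*Proof.* *Step 1: one batch.* Consider any prior on $L$, and let $S=\mathbb E\|L-\mathbb EL\|^2_{\Lambda^{-1}}$. Observe independent copies $\mathbf v=(v_1,\dots,v_h)$ conditioned on $A$, together with the values $L\cdot v_j$. We claim that the resulting conditional mean $\bar L$ satisfies
$$\mathbb E\|L-\bar L\|_\Sigma^2\lesssim\ell^3\sqrt{S/h}+\epsilon.\tag{7}$$
We may assume $S>0$. Draw $L'$ from the posterior. Then $L'\cdot v_j=L\cdot v_j$ for every $j$, and $(L',\mathbf v)$ has the same law as $(L,\mathbf v)$. Using fresh noise and no side information, extend $L'$ to a $\beta\Lambda^{-1}$-pair $(L',L'')$ with respect to the prior. This pair is independent of $\mathbf v$.

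By independence of the $v_j$, data processing and (4),
$$\sum_{j=1}^hI(L,L'';v_j)\le I(L,L'';\mathbf v)=I(L'';\mathbf v\mid L)\le I(L'';L')\le\beta S/2.$$
Fix a $j$ whose term is at most $\beta S/(2h)$. (This passage to a single sample is as in Bu et al. [2020].)

Let $v_0$ be a fresh copy conditioned on $A$, and let $\alpha=\mathbb P(|(L'-L'')\cdot v_0|>\tau)$. The event $|(L-L'')\cdot v_j|>\tau$ also has probability $\alpha$. By (1), the same event with $v_0$ in place of $v_j$ has probability at most $2\alpha+\beta S/h$. Therefore
$$\mathbb P(|(L-L')\cdot v_0|>2\tau)\le3\alpha+\beta S/h.$$
Bound $\alpha$ by Lemma 3.6 and choose $\beta=\ell^2\tau^{-2}\sqrt{h/S}$. The right side is then $O(\ell^2\tau^{-2}\sqrt{S/h}+\epsilon/\tau)$. Now
$$2\,\mathbb E\|L-\bar L\|_\Sigma^2=\mathbb E((L-L')\cdot v_0)^2=\int_0^28\tau\,\mathbb P(|(L-L')\cdot v_0|>2\tau)\,d\tau.$$
Bounding the probability by $1$ for $\tau<\epsilon$ proves (7).

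*Step 2: iteration.* Split the $b$ unconditioned copies into $j_0=\lceil\log_2(2b)\rceil$ batches of size $h=\lfloor b/j_0\rfloor\gtrsim b/\ell$. Let $S_j$ be the expected value of $S$ for the posterior after $j$ batches. Put $S_*=\ell^6n^2/(m^2h)$.

Apply (7) to each successive posterior with $A=\mathbb R^n$. Jensen's inequality and the hypothesis on $\Lambda$ give
$$S_{j+1}\le C\frac nm\Big(\ell^3\sqrt{S_j/h}+\epsilon n\Big)\le C\sqrt{S_*S_j}+CS_*\le\tfrac12S_j+C'S_*.$$
Since $S_0\le5n/m$, we obtain $S_{j_0}\lesssim\ell^7n^2/(m^2b)$. Apply (7) once more, now to the $b$ conditioned copies. This gives the stated bound, and any unused observations only decrease the error. $\square$

### 3.4 Analysis of Algorithm 3.1

Fix a round, condition on its past, and drop the index $t$. Let
$$\bar x_i=\mathbb E[x^*\mid Z_i],\qquad\delta_i=\bar x_i-\bar x_{i+1}.$$
Every play has law $p$ and is independent of $L$. The expected regret of the round is therefore
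$$\mathbb E[L\cdot(\mathbb Ex^*-x^*)]=\mathbb E[L\cdot(\mathbb Ex^*-\bar x_0)]+\sum_{i=0}^J\mathbb E[L\cdot\delta_i].\tag{8}$$
Let $K_i$ be the mutual information between $Z_{i+1}$ and $Y$, given that level $i$ is drawn. Define
$$V=\ell F^2+\min\{F^2n/k,\ \ell^7n^2/k^2\}.$$

**Lemma 3.8.** *For $0\le i\le J$,*
$$|\mathbb E[L\cdot\delta_i]|\lesssim\sqrt{\frac{VK_i}{m_i}}+\frac{n(n+\ell)K_i}{m_i}+\frac1T.$$

*Proof.* Condition on level $i$ being drawn, and drop that index where possible.

*Step 1: the sizes of $v$ and $\delta$.* Resample $x'$ from the law of $x^*$ given $Z_i$. Then $(x^*,x')$ is a level-$i$ pair, and $\delta=\mathbb E[x'-x^*\mid Z_{i+1}]$. Hence $\mathbb E\delta=0$ and $\mathbb E\delta\delta^\top\preceq N$.

By exchangeability, $\Lambda^{1/2}v$ is a difference of two vectors that are each standard Gaussian. Convexity gives
$$\mathbb Ee^{\|\delta\|_\Lambda^2/16}\le\mathbb Ee^{\|v\|_\Lambda^2/16}\le\mathbb Ee^{\|g\|_2^2/4}=2^{n/2}.$$
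By (A), $N^{-1}\preceq(n/m)\Lambda$. So each of $\|v\|^2_{N^{-1}}$ and $\|\delta\|^2_{N^{-1}}$ exceeds
$$H=16(n/m)(n+\ln(1/\epsilon))$$
with probability less than $\epsilon$. Let $\delta'=\delta\,1\{\|\delta\|^2_{N^{-1}}\le H\}$.

Call a class *common* if $\pi_c\ge\epsilon$. A common class contains a vector with $\|v\|^2_{N^{-1}}\le H$, so all of its vectors satisfy $\|v\|^2_{N^{-1}}\le2H$.

*Step 2: the estimator.* Let $\Sigma_c=\mathbb E[vv^\top\mid v\in A_c]$. Let $\tilde L$ be the conditional mean of $L$ given the class and the differences and loss differences of the first $2b$ pairs. Let $v_1,\dots,v_{b'}$ be the differences of the remaining pairs. If the drawn class $c$ is common, set
$$\hat L=N^{-1}\Big(\Sigma_c\tilde L+\frac1{b'}\sum_{j=1}^{b'}v_j\,\big(v_j\cdot(L-\tilde L)\big)\Big).$$
Otherwise set $\hat L=0$. This is a function of $Y$, and $\|\hat L\|_N\le6\sqrt{2H}$. Moreover,
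$$\mathbb E[\hat L\mid L,Z_{i+1}]=N^{-1}\Sigma' L,\qquad\text{where }\ \Sigma'=\sum_{c\text{ common}}\pi_c\Sigma_c\preceq N.$$

*Step 3: its second moment.* The two members of a pair have the same sign answers, and hence the same point $w_i$. By (B), every admissible $a$ satisfies $\mathbb P(|a\cdot v|>2\gamma)\le2\epsilon^2$. For a common class it follows that
$$\|a\|^2_{\Sigma_c}\le4\gamma^2+8\epsilon\lesssim F^2/m.\tag{9}$$
Let $\sigma_c^2=\mathbb E[\|L-\tilde L\|^2_{\Sigma_c}\mid c]$. The conditional mean predicts at least as well as $0$, so (9) and Lemma 3.7 give
$$\sigma_c^2\lesssim\min\{F^2/m,\ \ell^7n/(mk)\}.$$
If $k<6$, then $b=0$, and the second bound holds simply because $\sigma_c^2\le4$.

Given $c$, $L$ and $\tilde L$, the $b'$ summands in $\hat L$ are independent. Thus
$$\mathbb E\|\hat L\|_N^2\le\sum_{c\text{ common}}\pi_c\Big(\mathbb E\|\Sigma_cL\|^2_{N^{-1}}+\frac{2^cn}{b'}\sigma_c^2\Big).$$
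Since $\pi_c\Sigma_c\preceq N$, we have $\pi_c\Sigma_cN^{-1}\Sigma_c\preceq\Sigma_c$. By (9), the first terms sum to $O(\ell F^2/m)$. For the second terms, use $\sum_c\pi_c2^cn\le n+2\mathbb E\|v\|^2_{N^{-1}}\le3n$. We conclude that
$$\mathbb E\|\hat L\|_N^2\lesssim V/m.$$

*Step 4: change of measure.* Let $P$ be the joint law of $(Z_{i+1},Y)$, let $Q$ be the product of its marginals, and let $W=\delta'\cdot\hat L$. Then $|W|\le9H$ and $\mathbb E_QW^2\le\mathbb E\|\hat L\|_N^2$. By (2),
$$|\mathbb E_PW-\mathbb E_QW|\lesssim\sqrt{VK_i/m}+HK_i.$$
With $L_0=L-\mathbb EL$, we have
$$\mathbb E_PW-\mathbb E_QW=\mathbb E[\delta'^\top N^{-1}\Sigma'L_0],\qquad\mathbb E[L\cdot\delta]=\mathbb E[L_0\cdot\delta].$$
Since $0\preceq N-\Sigma'\preceq N$, these two quantities differ by at most
$$4\epsilon+\sqrt{\mathbb E\|\delta\|^2_{N^{-1}}\ \mathbb E\|L_0\|^2_{N-\Sigma'}}\lesssim\epsilon+\sqrt{n(n+\ell)\epsilon}\lesssim1/T.$$
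Here we used that $N-\Sigma'$ consists of $\epsilon I$ and the contributions of $O(\ell)$ classes, each of probability below $\epsilon$. $\square$

*Proof of Theorem 3.4.* The variable in the first term of (8) lies in $[-2,2]$. It would have mean zero if $L$ and $Z_0$ were independent. By Pinsker's inequality and data processing, its mean is $O(\sqrt{I_t(x^*;Z_0)})$. Since $m_0\le1/T$, Lemma 3.3 bounds the expected total of these terms by $O(\sqrt{T\ell})$.

The level is uniform, so in round $t$ we have $K_{i,t}\le(J+1)I_t(Z_{i+1};Y_t)$. Lemma 3.3 gives $\mathbb E\sum_tK_{i,t}\lesssim m_i\ell^2$. Sum Lemma 3.8 over rounds using Cauchy–Schwarz, and then over the $O(\ell)$ levels. The Bayesian regret is
$$O\big(\ell^2\sqrt{VT}+n(n+\ell)\ell^3\big).$$
Now $n^2\le F\sqrt T$, and $\sqrt V\le\ell^{7/2}\big(F+\min\{F\sqrt{n/k},n/k\}\big)$. Lemma 3.1 completes the proof. $\square$

## 4 Lower Bounds

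In this section, $n\ge2$, $1\le k\le n$, $1\le F\le\sqrt n$ and $T\ge n^3$.

### 4.1 With Full Information

The hypercube, as in Dani et al. [2007], shows that the term $F\sqrt T$ is necessary. Take $D=\{-1,1\}^d$ with $d=\lfloor F^2\rfloor$, and let the losses cycle through $\pm e_1,\dots,\pm e_d$ with independent uniform signs. Every learner has expected loss zero, while the best decision has expected loss at most $-d\sqrt{\lfloor T/d\rfloor/2}$. Hence $R_k\ge R_{\rm full}\gtrsim F\sqrt T$. By Lemma 3.2, $R_{\rm full}\le F\sqrt T$.

### 4.2 With $k$ Plays

We use loss vectors that are few enough to be bounded on most of the hypercube, but independent enough that $k$ observations reveal little about their mean. The information bound follows the method used for communication-constrained estimation by Barnes et al. [2020].

**Example 4.1.** Let $q=\lceil k\log_2(4n^2+1)\rceil$. Let $\mu$ be a law on $\{-1,1\}^n$ with uniform, $2q$-wise independent coordinates and support of size at most $(2n)^{2q}$. To construct one, evaluate a random polynomial of degree below $2q$ at $n$ points of a binary field with fewer than $2n$ elements, and keep one bit of each value. Put
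$$B_0=\sqrt{2n\ln(16(2n)^{2q})},\qquad B=\min\{n,\max\{B_0,n/F\}\},$$
$$D=\Big\{x\in\tfrac1{2n}\mathbb Z^n:\ \|x\|_2\le\sqrt n,\ \ |z\cdot x|\le B\ \text{ for all }z\in\mathrm{supp}\,\mu\Big\}.$$
For $\theta\in\{-1,1\}^n$, let
$$\mu_\theta(z)=\mu(z)(1-\eta\,\theta\cdot z),\qquad\eta=\tfrac1{16}\sqrt{n/(qT)}.$$
Since $\eta n\le1/2$, this is a probability law with $\mu_\theta\ge\mu/2$ and mean $-\eta\theta$. The adversary draws $\theta$ uniformly and uses the admissible losses $L_t=z_t/B$, with the $z_t$ drawn independently from $\mu_\theta$.

**Theorem 4.2.** *For $n\ge2$, $1\le k\le n$, $1\le F\le\sqrt n$ and $T\ge n^3$, the finite set $D$ of Example 4.1 satisfies $R_{\rm full}(D,T)\le2F\sqrt T$ and*
$$R_k(D,T)\gtrsim\min\Big\{F\sqrt{\frac nk},\ \frac nk\Big\}\frac{\sqrt T}{\ln^{3/2}n}.$$

*Proof.* *Full information.* Let $\rho=B/\sqrt n\in[1,\sqrt n]$, and let $L\ne0$ be admissible. Round the coordinates of $\rho L/\|L\|_2$ toward zero onto the lattice. The result is a point $x\in D$ with $L\cdot x\ge\rho\|L\|_2/2$. So $\|L\|_2\le2/\rho$, and gradient descent has regret at most $(2n/B)\sqrt T\le2F\sqrt T$.

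*The information in one round.* Fix the $k$ plays. Each $z\cdot x$ takes at most $4n^2+1$ values, so the feedback $y$ takes at most $2^q$ values. Write $\mu(y)$ for the probability of $y$ under $\mu$, and let $\bar z(y)=\mathbb E_\mu[z\mid y]$.

For a unit vector $w$, $2q$-wise independence gives $\mathbb E_\mu(w\cdot z)^{2q}\le(2q)^q$. By Jensen's inequality, $\|\bar z(y)\|_2^2\le2q\,\mu(y)^{-1/q}$. Therefore
$$\sum_y\mu(y)\|\bar z(y)\|_2^2\le2q\sum_y\mu(y)^{1-1/q}\le4q.$$

Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Bounding KL divergence by $\chi^2$ divergence, the feedback laws under $\theta$ and $\theta^{(i)}$ have divergence at most $8\eta^2\sum_y\mu(y)\bar z_i(y)^2$. Let $P_\theta$ be the law of all plays and observations. The chain rule gives
$$\sum_{i=1}^n\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})\le32\eta^2qT=n/8.$$

*The regret.* Let $\bar x$ be the average of all $kT$ plays, so that $\|\bar x\|_2^2\le n$. Pair each $\theta$ with $\theta^{(i)}$, and apply (3) and Cauchy–Schwarz:
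$$\mathbb E[\theta\cdot\bar x]\le\frac12\,2^{-n}\sum_\theta\sum_i\big|\mathbb E_{P_\theta}\bar x_i-\mathbb E_{P_{\theta^{(i)}}}\bar x_i\big|\le\frac12\sqrt{2\cdot\frac n8\cdot2n}\le\frac n2.$$

If $B=n$, then $\theta\in D$ always. Otherwise $B\ge B_0$, and Hoeffding's inequality with a union bound shows that $\theta\in D$ with probability at least $7/8$. Since $0\in D$, we get $\mathbb E\max_{x\in D}\theta\cdot x\ge7n/8$. The expected regret is therefore at least
$$\frac{\eta T}B\cdot\frac{3n}8\gtrsim\frac nB\sqrt{\frac{nT}q}.$$
To finish, use $n/B\ge\min\{F,n/B_0\}$, $q\lesssim k\ln n$ and $B_0\lesssim\sqrt{nk}\,\ln n$. $\square$

The harder of the two sets in this section has full-information regret at most $2F\sqrt T$ and matches Theorem 3.4 up to logarithmic factors. This establishes the last three columns of Table 1.
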